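\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bits}{\{0,1\}}
\newcommand{\one}{\mathbf 1}
\newcommand{\upd}{\mathrel{{:}{\leq}}}
\newcommand{\assume}{\mathtt{assume}\ }
\newcommand{\load}{\mathtt{load}}
\newcommand{\step}{\mathtt{step}}
\newcommand{\St}{\mathit{St}}

\title{Lower Bounds for Precise Octagon Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse data structures make the Octagon abstract domain fast on many programs, but their worst case is still quadratic in the number of variables at each control-flow edge. We prove that this cost is inherent. Consider programs with $n$ variables and $e$ edges, each carrying a test or a simultaneous assignment. Suppose that a deterministic word-RAM analyzer finds all octagonal safety proofs with constants $0$ and $1$, and accepts only programs that can be proved safe with two-variable constraints. Then it needs time $en^2/(\log n)^{O(1)}$ in the worst case. This bound uses no complexity hypothesis, and it is tight up to the logarithmic factor on the class of programs we use. Assuming the Strong Exponential Time Hypothesis, we also show that essentially quadratic time is needed per single constraint, for loop-free programs and for every sound analyzer that finds these proofs. Finally, the join of two real octagons with $O(n)$ constraints can require $\Omega(n^2/\log^6 n)$ octagonal constraints, even with auxiliary variables.
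\end{abstract}

\section{Introduction}

A relational static analyzer pays for the relations it keeps. The Octagon abstract domain~\cite{mine} keeps constraints of the form $\pm x\pm y\leq c$, and usually stores them in a \emph{difference bound matrix} (DBM). For a program with $n$ variables and $e$ control-flow edges, visiting each edge once with such a matrix already takes time $en^2$. Large analyzers avoid this cost by relating variables only inside small packs~\cite{astree}, and thereby give up some precision.

A series of works seeks speed without this loss. Singh et al.~\cite{singh} decompose matrices during the analysis. Gange et al.~\cite{gange}, for zones, and Jourdan~\cite{jourdan}, for octagons, avoid storing the relations that follow from interval bounds. Jourdan's aim is that independent sets of variables should contribute additively to the cost. He also observes that a join can relate two variables that are unrelated in both operands. These methods work well in practice, but they leave open whether another representation, or an algorithm that never builds invariants at all, could be fast on every program.

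We are not aware of an earlier superlinear time lower bound for this problem. The link between closure and all-pairs shortest paths does not provide one, and the hypothesis that the latter problem needs essentially cubic time has been refuted~\cite{apsp}. The cubic bottlenecks of flow analysis and pointer analysis are explained by conditional results~\cite{heintze,mathiasen}. Unconditional polynomial bounds are known for some pebble games~\cite{adachi} and for $k$-consistency tests, which are close in spirit to relational analysis. For $k\geq15$, Berkholz~\cite{berkholz} rules out exponents below $(k-2)/12$ on multi-tape Turing machines, against an upper bound with exponent $2k$. These results are not tight, and do not apply to relations between two variables.

In this paper, we prove an unconditional and essentially tight bound on the word RAM. It concerns deterministic analyzers that find the simplest octagonal proofs, and that accept a program only if it has a proof made of two-variable constraints. For every rational $\alpha\geq0$, such an analyzer needs time $en^2/(\log n)^{O(1)}$ on some programs with $e\approx n^\alpha$ edges. These programs consist of simultaneous assignments and one final test. They have size $O(en)$, and time $O(en^2)$ suffices to analyze them. For $\alpha=0$ they have a single loop, and the bound then also holds for analyzers whose constraints involve up to $\log n$ variables.

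Our starting point is Jourdan's observation on joins. The variables of our programs form two halves that share the control flow but never exchange data. Either half alone is analyzed exactly by intervals, in one pass. Joins create quadratically many relations between the halves, and we use the disappearance of these relations during the fixpoint computation to simulate an arbitrary machine. Applying the simulation to the analyzer itself gives the bound. To lose only logarithmic factors, we rely on the discovery by Heath, Kolesnikov and Ostrovsky~\cite{hko} and Heath~\cite{heath} that circuits with cycles can simulate random access. We need their construction with a special wiring, and prove that version in full.

Two shorter results complete the picture. Under the Strong Exponential Time Hypothesis (SETH), the quadratic cost of assuming a single constraint is essentially optimal on loop-free programs, for every sound analyzer that finds the simplest octagonal proofs. Moreover, for real variables, auxiliary variables cannot keep the result of even one join sparse.

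Programs and analyzers are defined in \S\ref{sec:defs}. The bounds are proved in \S\ref{sec:bounds}, where the main result is Theorem~\ref{thm:main}. Open questions are listed in \S\ref{sec:concl}.

\section{Definitions}
\label{sec:defs}

Let $V$ be a set of $n$ variables. An \emph{environment} is a map from $V$ to $\mathbb R$. For $S\subseteq V$, the environment $\one_S$ is $1$ on $S$ and $0$ elsewhere. An \emph{octagon} is a set of environments defined by \emph{octagonal constraints} $\pm x\pm y\leq c$ and $\pm x\leq c$. The \emph{join} $A\sqcup B$ is the least octagon containing $A$ and $B$. Logarithms are in base~$2$, and $\oplus$ is bitwise exclusive or.

\subsection{Programs and Proofs}

A very small language is enough for our purposes.

\begin{definition}[Program]
A \emph{program} is a directed multigraph with an entry node and an error node, the latter without outgoing edges. Each of its $e$ edges carries one of the following commands.
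\begin{itemize}
\item A \emph{test} $\assume C$, where $C$ is a conjunction of octagonal constraints, lets through the environments satisfying $C$.
\item An \emph{update} lists, for every $x\in V$, an assignment $x\upd\min(o_x,o'_x)$ with \emph{operands} $o_x,o'_x\in V\cup\bits$. It simultaneously gives each $x$ an arbitrary value that is at most the old value of both operands. We write $x\upd o$ when both operands are $o$.
\end{itemize}
The \emph{size} $N$ of a program is its total number of variables, nodes, edges, constraints and assignments. In a \emph{min-program}, a single edge enters the error node, it carries a test $\assume x\geq1\wedge y\geq1$, and all other edges carry updates.
\end{definition}

The Octagon domain handles both commands exactly. An update abbreviates $O(n)$ uses of its \texttt{forget} and \texttt{assume} primitives: bound a fresh temporary $x'$ by $o_x$ and $o'_x$ for every $x$, then forget each $x$ and assume $x=x'$, and finally forget the temporaries.

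\begin{definition}[Proof]
A \emph{proof} of a program assigns a set $I(\ell)$ of environments to each node $\ell$. The entry node gets all environments, the error node gets none, and the command of each edge $\ell\to\ell'$ maps $I(\ell)$ into $I(\ell')$.
\begin{itemize}
\item It is a \emph{unit proof} if each $I(\ell)$ is empty or is defined by constraints of the forms $x\leq0$, $x\leq1$, $x\leq y$ and $x+y\leq1$.
\item It has \emph{width $k$} if each $I(\ell)$ is a conjunction of arbitrary constraints, each involving at most $k$ variables.
\end{itemize}
\end{definition}

A program has a proof exactly when no execution reaches its error node. Unit proofs are octagonal, and octagonal proofs have width~$2$. We use bounded width only through the following lemma.

\begin{lemma}
\label{lem:width}
Let $I$ be a proof of width $k$, let $\ell$ be a node and let $S\subseteq V$. If $\one_{S'}\in I(\ell)$ for all $S'\subseteq S$ with $|S'|\leq k$, then $\one_S\in I(\ell)$.
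\end{lemma}
\begin{proof}
A constraint on a set $W$ of variables has the same truth value at $\one_S$ and at $\one_{S\cap W}$.
\end{proof}

\begin{example}
\label{ex:join}
Take two parallel edges, with the updates $(x\upd1,\,y\upd0)$ and $(x\upd0,\,y\upd1)$, followed by the test $\assume x\geq1\wedge y\geq1$ leading to the error node. The constraint $x+y\leq1$ at the middle node gives a unit proof. Neither update relates $x$ to $y$, so this relation is created by the join. Up to scaling, this is the example of~\cite[\S3.3]{jourdan}.
\end{example}

\subsection{Analyzers}

We ask an analyzer only for a verdict. It need not output invariants, whose size could otherwise account for its running time.

\begin{definition}[Analyzer]
An \emph{analyzer} is an algorithm that accepts or rejects programs. It is \emph{precise} if it accepts every program having a unit proof. It is \emph{sound} if every program it accepts has a proof. It has \emph{width $k$} if every program it accepts has a proof of width $k$; here $k$ may depend on $n$.
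\end{definition}

The usual octagon analysis is precise when its widening has the thresholds $0$, $1$ and $2$~\cite{mine}. Indeed, transfer functions and joins keep the iterates inside any given unit proof. So does widening, because the finite DBM entries of that proof are thresholds. An analyzer has width~$2$ whenever it justifies its answers by inductive invariants made of octagons, or of arbitrary two-variable inequalities~\cite{tvpi}, however it finds them.

Algorithms run on a \emph{word RAM}. This machine has a finite program, finitely many registers and $2^w$ memory cells, all holding words of $w$ bits. Loads, stores, conditional jumps, and the usual arithmetic, shift and bitwise operations take one step. An analyzer reads its input from memory, and uses $w=\kappa\lceil\log N\rceil$ for a constant $\kappa$ of its choice. The programs in our lower bounds contain no constants other than $0$ and $1$.

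\subsection{Cube Systems}

Between machines and programs we place a family of Horn clauses indexed by the Boolean cube.

\begin{definition}[Cube system]
A \emph{cube system} $\Sigma$ of dimension $m$ has finitely many predicates. Its \emph{facts} are the expressions $P(z)$, for a predicate $P$ and $z\in\bits^m$. One fact is designated as the \emph{goal}. Facts are derived in two ways.
\begin{itemize}
\item An \emph{axiom} $(P,i,\beta)$ derives $P(z)$ for every $z$ with $z_i=\beta$.
\item A \emph{rule} $(P,Q,R,\mu)$, with \emph{mask} $\mu\in\bits^m$, derives $P(z\oplus\mu)$ from $Q(z)$ and $R(z)$, for every $z$.
\end{itemize}
We write $|\Sigma|$ for the total number of predicates, axioms and rules.
\end{definition}

\begin{example}
Create the constraints $x_Q+y_Q\leq1$ and $x_R+y_R\leq1$ as in Example~\ref{ex:join}, and then execute $x_P\upd\min(x_Q,x_R)$ and $y_P\upd\min(y_Q,y_R)$. Either constraint suffices to obtain $x_P+y_P\leq1$. This last constraint can therefore be lost only after both others are lost. Lost constraints behave like facts derived by the rule $Q\wedge R\Rightarrow P$.
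\end{example}

\section{Lower Bounds for Octagons}
\label{sec:bounds}

We first translate cube systems into programs (\S\ref{sec:toprog}) and machines into cube systems (\S\ref{sec:tocube}), and deduce the main theorem (\S\ref{sec:main}). The last two subsections are independent of these translations.

\subsection{From Cube Systems to Programs}
\label{sec:toprog}

Let $\Sigma$ have dimension $m=2h+g$. We write points of the cube as $z=(u,v,p)$, with $u,v\in\bits^h$ and $p\in\bits^g$. The parts $u$ and $v$ will select two variables, and $p$ will select a node. Fix an integer $k\geq2$. The variables are
\[
x^a_{P,u}\quad\text{and}\quad y^a_{P,v},\qquad\text{for $P$ a predicate, $0\leq a\leq k$ and $u,v\in\bits^h$.}
\]
We call $a$ the \emph{copy} of the variable. The variables with given $P$ and $a$ form the \emph{bank} $(P,a)$. The \emph{pair} of the fact $P(u,v,p)$ in copy $a$ is $\{x^a_{P,u},y^a_{P,v}\}$.

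We use two kinds of updates. For $U,W\subseteq\bits^h$, the update $\load(P,a,U,W)$ gives the operand $1$ to $x^a_{P,u}$ for $u\in U$ and to $y^a_{P,v}$ for $v\in W$. It gives the operand $0$ to the rest of the bank $(P,a)$, and performs $\xi\upd\xi$ on every other variable $\xi$. For a rule $r=(P,Q,R,\mu)$ with $\mu=(\mu_1,\mu_2,\mu_3)$, the update $\step(r,a,b)$ performs
\[
x^a_{P,u\oplus\mu_1}\upd\min(x^b_{Q,u},x^b_{R,u}),\qquad
y^a_{P,v\oplus\mu_2}\upd\min(y^b_{Q,v},y^b_{R,v})
\]
for all $u$ and $v$. On every other variable, it performs $\xi\upd\xi$ if $g=0$, and $\xi\upd0$ if $g>0$.

\begin{definition}[Program of a cube system]
The min-program $\Pi(\Sigma,h,k)$ has a node $\ell_p$ for each $p\in\bits^g$, and the following edges.
\begin{enumerate}
\item A chain starts at the entry node, with one link for each bank $(P,a)$. The link consists of two parallel edges, carrying $\load(P,a,\bits^h,\emptyset)$ and $\load(P,a,\emptyset,\bits^h)$. From the end of the chain to each $\ell_p$, an edge performs $\xi\upd\xi$ on all variables.
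\item For each axiom with predicate $P$ and each $p$, the pairs $(u,v)$ for which the axiom derives $P(u,v,p)$ form a product $U\times W$, possibly empty. For each $a$, a self-loop at $\ell_p$ carries $\load(P,a,U,W)$.
\item For each rule $r$ with mask $(\mu_1,\mu_2,\mu_3)$, and all $a$, $b$ and $p$, an edge from $\ell_p$ to $\ell_{p\oplus\mu_3}$ carries $\step(r,a,b)$.
\item If the goal is $G(u,v,p)$, an edge from $\ell_p$ to the error node carries $\assume x^0_{G,u}\geq1\wedge y^0_{G,v}\geq1$.
\end{enumerate}
\end{definition}

This program can be written down in time $O(en)$, and it satisfies
\begin{equation}
\label{eq:size}
2^h\leq n=O(k|\Sigma|\,2^h),\qquad 2^g\leq e=O(k^2|\Sigma|\,2^g).
\end{equation}
It uses only $O(k^2|\Sigma|)$ distinct updates. When $g=0$, it is an initialization followed by a single loop, whose body chooses one update.

No assignment mentions both an $x$-variable and a $y$-variable. If either half is deleted, the reachable set at every $\ell_p$ is the box in which all remaining variables are at most $1$, and this box is already reached at the end of the chain. The next theorem shows how much changes when both halves are present.

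\begin{theorem}
\label{thm:prog}
Suppose that $k=2$ or $g=0$, and let $\Pi=\Pi(\Sigma,h,k)$.
\begin{enumerate}
\item If the goal of $\Sigma$ is not derivable, then $\Pi$ has a unit proof.
\item If the goal of $\Sigma$ is derivable, then $\Pi$ has no proof of width $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) At a node of the chain, constrain each bank $(P,a)$ already loaded by $\xi\leq1$ for all its variables, and by $x^a_{P,u}+y^a_{P,v}\leq1$ for all $u,v$. Both edges of a link establish these constraints for their bank and preserve the earlier ones. At $\ell_p$, take $\xi\leq1$ for all variables, together with
\begin{equation}
\label{eq:inv}
x^a_{P,u}+y^a_{P,v}\leq1\qquad\text{for all $a$ and all non-derivable facts $P(u,v,p)$.}
\end{equation}
These constraints hold on arrival from the chain. Every later update preserves the bounds $\xi\leq1$. For banks other than the one it writes, it also ensures~\eqref{eq:inv} at its target: either the edge is a self-loop and their values do not increase, or their values become nonpositive.

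Consider now the written bank $(P,a)$ and a non-derivable fact $P(u,v,p)$ at the target. For the edge of an axiom we have $(u,v)\notin U\times W$, so one of the two variables is at most $0$ and the other at most $1$. For the edge $\step(r,a,b)$, one of the two premises from which $r$ would derive this fact is not derivable. By~\eqref{eq:inv} at the source, the pair of that premise in copy $b$ has sum at most $1$. This sum bounds the new value of $x^a_{P,u}+y^a_{P,v}$. Finally, \eqref{eq:inv} for the goal blocks the test.

(2) Suppose that $I$ is a proof of width $k$. List the derivable facts so that each follows from an axiom, or by a rule from earlier facts. Replace each fact $f$ in this list by the $k+1$ \emph{items} $(f,0),\dots,(f,k)$. Call $S\subseteq V$ \emph{$(p,i)$-admissible} if its intersection with each bank $(P,a)$ either has at most one element, or equals $\{x^a_{P,u},y^a_{P,v}\}$ where $(P(u,v,p),a)$ is among the first $i$ items. Subsets of admissible sets are admissible. We prove by induction on $i$ that
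\[
\one_S\in I(\ell_p)\qquad\text{for all $p$ and all $(p,i)$-admissible $S$.}
\]

If $i=0$, then $S$ has at most one variable in each bank. One edge of each link can leave $\one_S$ unchanged, so $\one_S$ reaches every $\ell_p$.

Let the $i$-th item be $(f,a)$, with $f=P(u,v,p)$, and let $\pi$ be the pair of $f$ in copy $a$. Only $\ell_p$ gains admissible sets. By Lemma~\ref{lem:width}, it suffices to consider a $(p,i)$-admissible set $S$ with $|S|\leq k$. If $\pi\not\subseteq S$, then $S$ is $(p,i-1)$-admissible. Otherwise $S'=S\setminus\pi$ is $(p,i-1)$-admissible and is disjoint from the bank $(P,a)$.

If $f$ follows from an axiom, the corresponding self-loop can go from $\one_{S'}$ to $\one_S$, and we are done. Suppose that $f$ follows by a rule $r$ from earlier facts $Q(u',v',p')$ and $R(u',v',p')$. There are $k+1$ copies, so some copy $b$ contains no variable of $S$. Let $S''$ be the union of $S'$ with the pairs of these two facts in copy $b$. If $g=0$, then $p'=p$. If $g>0$, then $k=2$, and so $S'=\emptyset$. In both cases $S''$ is $(p',i-1)$-admissible, hence $\one_{S''}\in I(\ell_{p'})$. In this environment, all operands of $\step(r,a,b)$ are nonnegative, and those of the variables of $S$ equal $1$. The edge from $\ell_{p'}$ to $\ell_p$ carrying this update can therefore produce $\one_S$. This completes the induction.

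Now take for $S$ the pair of the goal in copy $0$. The environment $\one_S$ passes the test, although $I$ is empty at the error node. This is a contradiction.
\end{proof}

The unit proof in (1) is found even without widening thresholds, if each $\ell_p$ is initialized with the strongly closed DBM computed at the end of the chain. Its constraints are entries of that DBM. They are stable under iteration, so the standard widening never removes them.

\subsection{From Machines to Cube Systems}
\label{sec:tocube}

We now simulate almost $2^m$ steps of a word RAM in dimension $m$. The plan is that of~\cite{hko,heath}: store the memory in a tree whose nodes are read only once, and route the reads by a radix sort made of butterfly networks. What we have to ensure in addition is that the wiring is given by a few masks. We identify $\bits^m$ with $\{0,\dots,2^m-1\}$, and put $T=2^{m-1}$.

\subsubsection{Reading each value once}

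\begin{definition}[Read-once machine]
A \emph{read-once machine} has bit strings of a fixed length as states. It is given by an initial state $s_0$ and two Boolean circuits, $\mathrm{addr}$ and $\mathrm{next}$. Its run is defined, for $0\leq t<T$, by
\[
a_t=\mathrm{addr}(s_t)\in\bits^m,\qquad
r_t=\begin{cases}s_{a_t}&\text{if }a_t\leq t,\\ 0&\text{if }a_t\geq T,\end{cases}\qquad
s_{t+1}=\mathrm{next}(s_t,r_t).
\]
We require that one of the two cases always applies, and that $a_0,\dots,a_{T-1}$ are distinct. The machine \emph{accepts} if the first bit of $s_T$ is $1$.
\end{definition}

\begin{lemma}
\label{lem:readonce}
Given a word RAM $M$, integers $w,m\geq2$ and initial register contents, one can build in time polynomial in $|M|+w+m$ a read-once machine with the following property. If $M$, started with word length $w$ and zero memory, halts within $T/(2w+3)$ steps, then the read-once machine accepts if and only if $M$ does.
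\end{lemma}
\begin{proof}
View the memory of $M$ as a complete binary tree of depth $w$. A leaf holds a word, and an inner node holds two pointers. Each state has an \emph{export} field, large enough for one node. A pointer is either \emph{nil}, for a subtree containing only zeros, or a time $t$, for the node exported by $s_t$. The state also holds an acceptance bit, the current time, the registers and program counter of $M$, a phase counter, a buffer of $w$ pointers, and a pointer to the root, initially nil.

A load or store first descends to its leaf in $w+1$ steps. It reads one node per step, and saves the pointers to the siblings of the path in the buffer. A nil pointer needs no read. In $w+1$ further steps it exports a new copy of the path, from the leaf upwards, with the leaf modified in the case of a store. The last node exported becomes the root. One more step completes the instruction. Every other instruction takes one step. Once $M$ has halted and its answer is recorded, only the time changes. A step that reads nothing uses the address $a_t=T+t$.

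Distinct nodes of the tree were exported at distinct times, and a node that is read leaves the tree for good. Hence no address is used twice. The functions $\mathrm{addr}$ and $\mathrm{next}$ are computable in polynomial time, so circuits for them can be built in polynomial time.
\end{proof}

\subsubsection{Networks}

It is more convenient to manipulate bit strings than single facts.

\begin{definition}[Network]
A \emph{network} has finitely many \emph{layers}, and a \emph{cell} $(C,z)$ for each layer $C$ and each $z\in\bits^m$. Cells hold bit strings of a fixed length. A \emph{transition} consists of source layers $C_1,\dots,C_j$ with $0\leq j\leq2$, a target layer $C$, a mask $\mu$, and a circuit computing a partial function $\varphi$. One output of the circuit tells whether $\varphi$ is defined.

The relation \emph{holds} is the least one such that, for every transition and every $z$: if each $(C_i,z)$ holds $\sigma_i$, and $\varphi(z,\sigma_1,\dots,\sigma_j)$ is defined, then $(C,z\oplus\mu)$ holds this value. The network is \emph{single-valued} if no cell holds two values.
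\end{definition}

\begin{lemma}
\label{lem:network}
From a single-valued network one can build, in polynomial time, the axioms and rules of a cube system of dimension $m$ with predicates $C_{i,\beta}$, such that $C_{i,\beta}(z)$ is derivable exactly when $(C,z)$ holds a value whose $i$-th bit is $\beta$.
\end{lemma}
\begin{proof}
We use the standard dual-rail encoding. In each circuit, conjoin the definedness output with $\omega\vee\neg\omega$ for every input wire $\omega$, so that it depends syntactically on all inputs. Then write the circuit with binary NAND gates.

Give each wire $\omega$ two predicates $\omega_0$ and $\omega_1$. If $\omega$ is the input $z_i$, add the axioms $(\omega_\beta,i,\beta)$. If $\omega$ is bit $i$ of a source layer $C$, identify $\omega_\beta$ with $C_{i,\beta}$. For a gate, add the four rules of its truth table, with mask $0$. If $\omega$ is the $i$-th bit of the result, $\delta$ is the definedness output, and the transition has target $C$ and mask $\mu$, add the rules $(C_{i,\beta},\omega_\beta,\delta_1,\mu)$ for $\beta=0,1$.

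By induction on the relation \emph{holds}, all bits of all held values are derivable. Conversely, we prove two statements together by induction on derivations. First, each derived fact $C_{i,\beta}(z)$ is correct. Second, if $\omega_\beta(z)$ is derived, then every source cell at $z$ on which $\omega$ depends holds a value, and $\omega$ evaluates to $\beta$ on $z$ and these values. The step for a gate is valid because these values are unique. In the step for a result bit, $\delta_1(z)$ shows that all source cells hold values and that $\varphi$ is defined, so the transition applies.
\end{proof}

\subsubsection{Routing the reads}

Fix a read-once machine. For $0\leq j\leq m$, two times $t,t'<T$ are in the same \emph{$j$-group} if $a_t$ and $a_{t'}$ have the same $j$ most significant bits. Since addresses are distinct, a $j$-group has at most $2^{m-j}$ members. Let $p_j(t)$ consist of the top $j$ bits of $a_t$, followed by the number of earlier members of the $j$-group of $t$, written on $m-j$ bits. Each map $p_j$ is injective, and
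\[
p_0(t)=t,\qquad p_m(t)=a_t.
\]
For $j<m$, let $b_j(t)$ be the $(j+1)$-th most significant bit of $a_t$. For $0\leq i\leq m$, let $q_{j,i}(t)$ take its $i$ lowest bits from $p_{j+1}(t)$ and its other bits from $p_j(t)$.

Introduce layers $F_j$ and $F_{j,i,b}$. The \emph{route} of $t$ goes from $(F_0,t)$ to $(F_m,a_t)$. It is the concatenation, for $j=0,\dots,m-1$, of the paths
\[
(F_j,p_j(t))\to(F_{j,0,b},q_{j,0}(t))\to\dots\to(F_{j,m,b},q_{j,m}(t))\to(F_{j+1},p_{j+1}(t)),\qquad b=b_j(t).
\]
Consecutive positions on a route differ in at most one bit.

\begin{lemma}
\label{lem:routes}
The routes of distinct times have no cell in common.
\end{lemma}
\begin{proof}
For the layers $F_j$, this is the injectivity of $p_j$. If $i\geq m-j$, then $q_{j,i}=p_{j+1}$, which is also injective. Suppose that $i<m-j$, and that $t<t'$ have the same values of $b_j$ and of $q_{j,i}$. Then they are in the same $j$-group and in the same $(j+1)$-group. The difference $p_j(t')-p_j(t)$ counts the members of their $j$-group in the interval $[t,t')$, and likewise for $j+1$. Therefore
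\[
0<p_{j+1}(t')-p_{j+1}(t)\leq p_j(t')-p_j(t)<2^i,
\]
where the last inequality holds because $p_j(t)$ and $p_j(t')$ differ only in their $i$ lowest bits. But $p_{j+1}(t)$ and $p_{j+1}(t')$ are congruent modulo $2^i$, a contradiction.
\end{proof}

The route of $t$ depends only on $a_0,\dots,a_t$. It can thus be followed before any later address is known, which is what the simulation needs.

\begin{theorem}
\label{thm:sim}
Given a word RAM $M$, integers $w,m\geq2$ and initial register contents, one can build in time polynomial in $|M|+w+m$ a cube system of dimension $m$ with the following property. If $M$, started with word length $w$ and zero memory, halts within $2^{m-1}/(2w+3)$ steps, then the goal is derivable if and only if $M$ accepts.
\end{theorem}
\begin{proof}
Take the read-once machine of Lemma~\ref{lem:readonce}. We build a network with a layer $\St$ for states, the layers $F_j$ and $F_{j,i,b}$, a primed copy of each of the latter for replies, and layers $K_j$ of counters for $j<m$. A \emph{packet} consists of an address $a$ and a list of positions $p_0,\dots,p_j$. The transitions are as follows.
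\begin{enumerate}
\item The cell $(\St,0)$ holds $s_0$. The cell $(K_j,z)$ holds $(0,0)$ whenever $2^{m-j}$ divides $z$.
\item If $(\St,z)$ holds $s$ and $z<T$, then $(F_0,z)$ holds the packet with address $\mathrm{addr}(s)$ and $p_0=z$.
\item Suppose that $(F_j,z)$ holds a packet with address $a$, and that $(K_j,z)$ holds $(n_0,n_1)$. Let $b$ be the $(j+1)$-th most significant bit of $a$. Then $(F_{j,0,b},z)$ holds the packet extended by $p_{j+1}$, which is made of the top $j+1$ bits of $a$ followed by $n_b$. Moreover, unless $2^{m-j}$ divides $z+1$, the cell $(K_j,z+1)$ holds $(n_0,n_1)$ with $n_b$ incremented.
\item A packet in a layer $F_{j,i,b}$ is copied to the next cell of its route, which is determined by the positions $p_j$ and $p_{j+1}$ that it carries.
\item Suppose that $(F_m,z)$ holds a packet $\pi$. If $z\geq T$, then $(F'_m,z)$ holds $(\pi,0)$. If $z<T$ and $(\St,z)$ holds $s$, then $(F'_m,z)$ holds $(\pi,s)$.
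\item A value $(\pi,r)$ in a primed layer other than $F'_0$ is copied to the primed copy of the preceding cell on the route recorded in $\pi$.
\item If $(F'_0,z)$ holds $(\pi,r)$, $(\St,z)$ holds $s$ and $z<T$, then $(\St,z+1)$ holds $\mathrm{next}(s,r)$.
\end{enumerate}
In each case, the target position is $z\oplus\mu$ for one of the masks $0$, $2^i$ or $2^{i+1}-1$ with $i<m$; the last kind covers $z+1$. We use one transition for each possible mask and target layer, and let its function be defined only when these are the right ones. After padding values to a common length, the network has polynomial size and is built in polynomial time.

The \emph{intended} contents are the following. The cell $(\St,t)$ holds $s_t$ for $t\leq T$. Each cell on the route of $t$ holds the packet with address $a_t$ and the positions $p_j(t)$ computed so far. Its primed copy holds the complete packet of $t$ together with $r_t$. Finally, let $2^{m-j}$ divide $z$, and consider the possibly empty $j$-group whose top bits are those of $z$. For each $d<2^{m-j}$ not exceeding its size, $(K_j,z+d)$ holds the numbers of times with $b_j=0$ and with $b_j=1$ among its first $d$ members. All other cells are empty.

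By Lemma~\ref{lem:routes}, this gives each cell at most one value. Each of the seven items, applied to intended contents, produces intended contents. Hence the network is single-valued and holds only intended values.

Conversely, we show by induction on $t$ that $(\St,t)$ holds $s_t$, and that the packets of all earlier times have followed their whole routes. Item~1 gives the case $t=0$. Assume the statement for some $t<T$. Item~2 creates the packet of $t$. When it reaches $(F_j,p_j(t))$ with $j<m$, the counter $(K_j,p_j(t))$ is available. It comes from item~1 if $t$ is first in its $j$-group, and otherwise from item~3 applied to the preceding member. So the packet reaches $(F_m,a_t)$. Item~5 applies there, because $a_t\leq t$ or $a_t\geq T$. The reply returns by item~6, and item~7 produces $s_{t+1}$.

It remains to apply Lemma~\ref{lem:network}, and to take as goal the fact saying that the first bit of $(\St,T)$ is $1$.
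\end{proof}

\subsection{Programs with Loops}
\label{sec:main}

We can now state the main result. Like the bounds of~\cite{adachi,berkholz}, it rests on diagonalization, which we carry out directly.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\alpha\geq0$ be rational, and let $A$ be a deterministic precise analyzer of width $2$. For every sufficiently large $h$, there is a min-program with
\[
2^h\leq n\leq h^c\,2^h\qquad\text{and}\qquad 2^{\alpha h}\leq e\leq h^c\,2^{\alpha h}
\]
on which $A$ takes at least $en^2/(\log n)^c$ steps.

For $\alpha=0$, the program has a single loop, and the conclusion holds for every deterministic precise analyzer of width $\log n$.
\end{theorem}
\begin{proof}
Put $g=\lceil\alpha h\rceil$ and $m=2h+g$. Let $k=2h$ if $\alpha=0$, and $k=2$ otherwise. Let $\kappa$ be the word-length constant of $A$, and put $w=(\kappa+2)m$. We define a word RAM $D$, to be run with word length $w$. Its input, given in two registers, consists of $h$ and the code of a word RAM $M$.
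\begin{enumerate}
\item It builds the cube system $\Sigma$ of Theorem~\ref{thm:sim} for $M$, $w$ and $m$, with this same input in the registers of $M$.
\item It writes down $\Pi=\Pi(\Sigma,h,k)$.
\item It runs $A$ on $\Pi$ and returns the verdict of $A$.
\end{enumerate}
The machine $D$ depends only on $A$ and $\alpha$, so its code fits in a word when $h$ is large. We run it with $M=D$. Below, the exponents in $h^{O(1)}$ are absolute, and constant factors depending on $A$ and $\alpha$ are absorbed by taking $h$ large.

We have $|\Sigma|\leq h^{O(1)}$, so~\eqref{eq:size} gives the required ranges for $n$ and $e$. The size of $\Pi$, and the time of the first two steps, are at most
\[
h^{O(1)}2^{h+g}=h^{O(1)}2^{m-h}.
\]
In particular $N\leq2^m$. Thus $D$ can run $A$ in a separate part of its memory with a constant slowdown, truncating words to the length that $A$ expects. Also $\log n\leq2h$. In both cases of the theorem, $A$ therefore accepts $\Pi$ only if $\Pi$ has a proof of width $k$.

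Suppose that $D$ halts within $2^{m-1}/(2w+3)$ steps. By Theorem~\ref{thm:sim}, $D$ accepts if and only if the goal of $\Sigma$ is derivable. By Theorem~\ref{thm:prog} and the assumptions on $A$, the analyzer accepts $\Pi$ if and only if the goal is not derivable. This is impossible, since $D$ and $A$ give the same verdict.

So $D$ takes $\Omega(2^m/h)$ steps. Its first two steps take $o(2^m/h)$, hence $A$ takes $\Omega(2^m/h)$ steps on $\Pi$. The theorem follows, because $en^2\leq h^{O(1)}2^m$ and $h\leq\log n$.
\end{proof}

The proof uses the assumptions on $A$ only for the programs $\Pi(\Sigma,h,k)$. It applies equally to integer variables, since the proof of Theorem~\ref{thm:prog}(2) uses only the values $0$ and $1$. In terms of program size, we obtain the following.

\begin{corollary}
Let $A$ be a deterministic precise analyzer of width $2$.
\begin{enumerate}
\item On infinitely many single-loop programs, $A$ takes time $N^2/(\log N)^{O(1)}$ or more.
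\item $A$ does not run in time $O(Nn^{1-\varepsilon}+n^d)$, for any $\varepsilon>0$ and any integer $d\geq0$.
\item If an update may be declared once as a procedure and then called by name on many edges, $A$ takes time $L^3/(\log L)^{O(1)}$ or more on infinitely many programs, where $L$ is the length of the program text.
\end{enumerate}
\end{corollary}
\begin{proof}
The programs of Theorem~\ref{thm:main} have $N=\Theta(en)$. Take $\alpha=0$ for (1), and $\alpha=d$ for (2). For (3), take $\alpha=1$ and let $D$ write $\Pi$ with procedures. There are $h^{O(1)}$ distinct updates, so $2^h\leq L\leq h^{O(1)}2^h$, whereas $A$ still takes $\Omega(2^{3h}/h)$ steps.
\end{proof}

Theorem~\ref{thm:main} is optimal up to its logarithmic factor: on min-programs, some precise analyzer of width $2$ runs in time $O(en^2)$.

\begin{theorem}
Whether a min-program has a proof of width $2$ can be decided in time $O(en^2)$.
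\end{theorem}
\begin{proof}
Given an update, call $S\subseteq V$ \emph{allowed} if no member of $S$ has the operand $0$. Let $\mathrm{pre}(S)$ be the set of variables that are operands of members of $S$. If $S$ is allowed, the update can go from $\one_{\mathrm{pre}(S)}$ to $\one_S$. Conversely, if it goes from $\rho$ to an environment that is positive on all of $S$, then $S$ is allowed and $\rho$ is positive on all of $\mathrm{pre}(S)$.

We mark sets of at most two variables, including the empty set, at each node. All of them are marked at the entry node. For an update $\ell\to\ell'$, mark $S$ at $\ell'$ if it is allowed and all subsets of $\mathrm{pre}(S)$ of size at most two are marked at $\ell$. These are $O(en^2)$ Horn clauses of bounded length, so the least marking is found in time $O(en^2)$~\cite{dowling}.

Let $x$ and $y$ be the variables of the test. By Lemma~\ref{lem:width} and induction, any proof of width $2$ contains $\one_S$ at every node where $S$ is marked. So there is no such proof if $\{x,y\}$ is marked at the source of the test. Otherwise, let $I(\ell)$ be the conjunction, over the sets $S$ unmarked at $\ell$, of the constraints ``some variable of $S$ is nonpositive''. This is the full set at the entry node, and it is empty at the error node, where $\emptyset$ is unmarked. Updates preserve $I$ by the first paragraph, and no environment of $I$ passes the test. Hence $I$ is a proof of width $2$.
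\end{proof}

\subsection{Loop-Free Programs}

An update contains $n$ assignments, so Theorem~\ref{thm:main} charges about $n$ steps to each assignment. The usual algorithms spend up to $n^2$ steps on a single constraint. On a loop-free program made of tests, one incremental closure per constraint and one join per edge give a sound and precise analyzer using $O(Nn^2)$ arithmetic operations~\cite{mine,chawdhary,jourdan}.

This larger cost is also essentially optimal, assuming SETH~\cite{seth}: for every $\delta>0$ there is a $k$ such that $k$-SAT on $r$ variables cannot be solved in time $O(2^{(1-\delta)r})$. No restriction on width is needed, so the result covers every sound analyzer that is more precise than octagons. The reduction follows the split-and-list method of Williams~\cite{williams}.

\begin{theorem}
Let $\varepsilon>0$ and $d\geq0$. Assuming SETH, no sound and precise analyzer runs in time $O(Nn^{2-\varepsilon}+n^d)$, or in time $O(N^{3-\varepsilon})$, on all loop-free programs made of tests.
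\end{theorem}
\begin{proof}
Let $\varphi$ be a formula built with $\wedge$ and $\vee$ from literals on $2h$ Boolean variables. Write assignments as $(u,v)$ with $u,v\in\bits^h$. Represent literals by edges, conjunction by series composition, and disjunction by parallel composition. This gives an acyclic graph $\Gamma$. Say that $(u,v)$ \emph{reaches} a node if some path from the source to that node has only literals true under $(u,v)$. Then $(u,v)$ satisfies $\varphi$ exactly when it reaches the sink.

The program has variables $x_u$ and $y_v$, and a variable $\xi_\lambda$ for each literal $\lambda$. Let $C_0$ consist of the constraints $x_u\leq1$ and $y_v\leq1$, the constraint $x_u\leq\xi_\lambda$ whenever the partial assignment $u$ falsifies $\lambda$, and the constraint $y_v\leq\xi_\lambda$ whenever $v$ falsifies $\lambda$. The program first assumes $C_0$. It then follows $\Gamma$, where an edge with literal $\lambda$ carries $\assume\xi_\lambda\leq0$. From the sink, parallel edges $\assume x_u\geq1$, one for each $u$, lead to a node $\ell^*$. From there, parallel edges $\assume y_v\geq1$, one for each $v$, lead to the error node. Thus $n=O(2^h)$ and $N=O(|\varphi|+h2^h)$.

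Suppose that $(u,v)$ satisfies $\varphi$. Give the value $1$ to $x_u$, to $y_v$, and to $\xi_\lambda$ for every literal $\lambda$ false under $(u,v)$. Give the value $0$ to all other variables. This environment reaches the error node, so a sound analyzer rejects.

Suppose that $\varphi$ is unsatisfiable. At each node of $\Gamma$, take $C_0$ together with $x_u+y_v\leq1$ for every $(u,v)$ that does not reach the node. Consider an edge with literal $\lambda$, and a pair $(u,v)$ that does not reach its target. Either the pair does not reach the origin of the edge, and its constraint already holds, or it falsifies $\lambda$. In the second case $C_0$ and $\xi_\lambda\leq0$ force one of $x_u,y_v$ to be at most $0$, and the other is at most $1$. So the annotation is preserved. At the sink we have $x_u+y_v\leq1$ for all $u,v$, so at $\ell^*$ we can take $y_v\leq0$ for all $v$. This is a unit proof, and a precise analyzer accepts.

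Now take $\varepsilon\leq1$, and fix an integer $\alpha\geq\max(1,d)$. Let $\psi$ be a CNF formula with $r$ variables; after adding fewer than $\alpha+2$ dummy variables, $r=(\alpha+2)h$. Let $\varphi$ be the disjunction of the $2^{\alpha h}$ formulas obtained by fixing the last $\alpha h$ variables, with constants written as $\lambda\vee\neg\lambda$ or $\lambda\wedge\neg\lambda$. Then $\varphi$ is satisfiable exactly when $\psi$ is, and $N=O((|\psi|+h)2^{\alpha h})$. The first running time would decide $\psi$ in time $2^{(\alpha+2-\varepsilon)h}$, up to a polynomial factor. The second would do so in time $2^{(3-\varepsilon)h}$, up to a polynomial factor, on taking $\alpha=1$. Both contradict SETH.
\end{proof}

The same reduction excludes bounded-error randomized analyzers, under the randomized form of SETH.

\subsection{Join}

The join can turn two sparse weakly closed DBMs into a dense one~\cite{jourdan}. Auxiliary variables sometimes repair this. For instance, all the constraints $x_u\leq y_v$ together follow from the linearly many constraints $x_u\leq\xi$ and $\xi\leq y_v$. The following theorem shows that such a repair is not always possible, even if we give up closure entirely and count only defining constraints.

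\begin{theorem}
For infinitely many $n$, there are octagons $A$ and $B$ on $n$ real variables, each defined by $O(n)$ constraints of the form $x\leq y$, with the following property. If a system of octagonal constraints, with any number of auxiliary real variables, has a solution set that projects onto $A\sqcup B$, then it has $\Omega(n^2/\log^6n)$ constraints.
\end{theorem}
\begin{proof}
We combine the butterfly network for the Sylvester matrix with Nechiporuk's counting argument; see~\cite{jukna} for both. Let $\langle u,v\rangle$ be the inner product on $\mathbb F_2^h$. The variables are $x_u$, $y_v$ and $\xi_{i,z,\beta}$, for $u,v,z\in\mathbb F_2^h$, $0\leq i\leq h$ and $\beta\in\mathbb F_2$. Thus $n=\Theta(h2^h)$. For maps $f,f':\mathbb F_2^h\to\mathbb F_2^h$, let $Z(f,f')$ be defined by the $O(n)$ constraints
\[
x_u\leq\xi_{0,f(u),0},\qquad
\xi_{i-1,z,\beta}\leq\xi_{i,z',\beta+z_iz'_i},\qquad
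\xi_{h,f'(v),0}\leq y_v,
\]
where $1\leq i\leq h$, and $z$ and $z'$ agree outside coordinate $i$. A chain of these constraints leads from $x_u$ to $y_v$ exactly when $\langle f(u),f'(v)\rangle=0$. If there is no chain, $x_u-y_v$ is unbounded above: give a large value to $x_u$ and to all variables reachable from it, and $0$ to the others. Take $A=Z(\mathrm{id},\mathrm{id})$ and $B=Z(f,f')$. On $A\sqcup B$, every $x_u$ is unbounded above, and $x_u-y_v$ is bounded above exactly when $(u,v)$ belongs to
\[
E=\{(u,v)\mid\langle u,v\rangle=\langle f(u),f'(v)\rangle=0\}.
\]

Choose $f$ and $f'$ independently and uniformly at random, and put $t=h^2$. The expectation of $|E|$ is at least $4^h/4$, so $|E|\geq4^h/8$ with probability at least $1/8$. For subspaces $L,L'$ with $\dim L+\dim L'\leq h$, the probability that $f$ maps at least $t$ points of $L$ into $L'$ is at most
\[
\binom{|L|}{t}\left(\frac{|L'|}{2^h}\right)^t\leq\frac1{t!}.
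\]
There are at most $2^{2h^2}=o(t!)$ pairs of subspaces. For large $h$, we can therefore fix $f$ and $f'$ such that $|E|\geq4^h/8$ and this event occurs for neither map and no such pair. Suppose that $U\times W\subseteq E$, and write $\dim$ for the dimension of the span. Orthogonality gives $\dim U+\dim W\leq h$ and $\dim f(U)+\dim f'(W)\leq h$. Hence $\dim U+\dim f(U)\leq h$ or $\dim W+\dim f'(W)\leq h$, and so
\begin{equation}
\label{eq:free}
U\times W\subseteq E\quad\Longrightarrow\quad |U|<t\ \text{ or }\ |W|<t.
\end{equation}

Let a system of $s$ constraints project onto $A\sqcup B$. Its coherent DBM is a weighted graph on signed variables, with at most $2s$ arcs. Recall the strong closure theorem~\cite{mine,bagnara}: on a nonempty real octagon, the supremum of $x-y$ is the minimum of the shortest-path weight from $x$ to $y$ and of $\sup x-\inf y$. Since $x_u$ is unbounded above, the graph has a path from $x_u$ to $y_v$ exactly when $(u,v)\in E$.

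For a vertex $\nu$, let $U_\nu$ be the set of $u$ such that $x_u$ reaches $\nu$, and let $W_\nu$ be the set of $v$ such that $\nu$ reaches $y_v$. Then $U_\nu\times W_\nu\subseteq E$. At most $t2^h$ pairs $(u,v)\in E$ have $|U_{y_v}|<t$. By~\eqref{eq:free}, at most $t2^h$ pairs of $E$ have $|U_{x_u}|\geq t$. For any other pair of $E$, a path from $x_u$ to $y_v$ contains an arc $\nu\to\nu'$ with $|U_\nu|<t\leq|U_{\nu'}|$. Then $|W_{\nu'}|<t$ and $(u,v)\in U_\nu\times W_{\nu'}$, so each arc accounts for fewer than $t^2$ pairs. We obtain $2st^2\geq4^h/8-2t2^h$, and therefore $s=\Omega(4^h/h^4)=\Omega(n^2/\log^6n)$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have determined, up to logarithmic factors and without any complexity hypothesis, the deterministic worst-case cost of precise analysis of min-programs with two-variable invariants. It is the cost of one dense matrix per control-flow edge, whatever data structure or iteration strategy is used. The difficulty already appears for two sets of variables that share only their control flow. Under SETH, essentially one dense matrix per constraint is needed even without loops.

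Our programs are artificial, and the results are compatible with the large speedups that sparse algorithms achieve in practice. They show that a polynomially better deterministic guarantee, for an analyzer based on octagons, must either restrict the programs or give up some proofs. A useful restriction will have to take joins into account, and not only the flow of data.

Three questions remain open. Theorem~\ref{thm:main} does not cover randomized analyzers. Nor does it cover analyzers of unbounded width, such as those based on general polyhedra. Finally, when cost is counted per constraint or assignment, the unconditional bound is about $Nn$, and we reach $Nn^2$ only under SETH.

\end{document}
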